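\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{\|#1\|_\infty}

\begin{document}

\title{Power-law fluctuations of the logarithm of the Green function in the
localised regime of the planar Anderson model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Anderson model on $\Z^2$ with a single-site density which is
supported on an interval and bounded above and below there, at a real energy
inside the spectrum at which the fractional moments of the Green function decay
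exponentially. We prove that the fluctuation exponent of $\log|G(0,x)|$, defined
as an upper limit over all directions, is at least $1/5$. The typical
fluctuations are at least of order $\sqrt{\log\|x\|}$ in every direction, and at
least $\|x\|^{1/8-o(1)}$ in the direction of slowest decay.
\end{abstract}

\section{Introduction}

Consider the Anderson operator
\[ (H\psi)(x) = V(x)\psi(x) - \sum_{y\sim x}\psi(y)~, \quad \psi\in\ell^2(\Z^2)~, \]
where the $V(x)$ are independent and have a common density $\nu$ such that
\begin{equation}\label{eq:dens}
C^{-1}\one_{[a,b]} \le \nu \le C\,\one_{[a,b]}~.
\end{equation}
The uniform distribution is the main example. The spectrum of $H$ is
$[a-4,b+4]$. Fix an energy $E\in(a-4,b+4)$, and let
$G_\Lambda=(H_\Lambda-E)^{-1}$, where $H_\Lambda$ is the restriction of $H$ to
$\Lambda\subset\Z^2$. We assume that $E$ is in the localised regime: for some
$s\in(0,1)$ and all finite $\Lambda$,
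\begin{equation}\label{eq:fm}
\E\,|G_\Lambda(x,y)|^s \le C e^{-c\|x-y\|}~,
\end{equation}
where $\|\cdot\|$ is the $\ell_1$ norm. This condition holds at all energies when
$\nm{\nu}$ is small \cite{AM}, and near the spectral edges at any disorder
\cite{ASFH,AW}. (The recent preprint \cite{O} obtains pure point spectrum at
every disorder for the uniform distribution; we do not use it.) Under
(\ref{eq:fm}), the entries of $G_\Lambda$ converge as $\Lambda\uparrow\Z^2$ to
those of $G=(H-E-i0)^{-1}$. Set
\[ \rho(x,y)=-\log|G(x,y)|~, \quad \rho(x)=\rho(0,x)~, \quad
\chi=\limsup_{\|x\|\to\infty}\frac{\log\Var\rho(x)}{2\log\|x\|}~. \]

At energies below the spectrum, $G$ is a sum of positive weights over paths, and
$\rho$ is, up to a bounded term, the positive-temperature version of
first-passage percolation studied by Zerner \cite{Z} and Sodin \cite{S}. Inside
the spectrum the paths interfere. Nevertheless, the numerical work of Somoza,
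Ortu\~no, and Prior \cite{SOP} and of Mu, Gong, and Lemari\'e \cite{MGL} points
to the Kardar--Parisi--Zhang value $\chi=1/3$. Sodin \cite[Section~4]{S} states
this prediction, both for non-real energies and for real energies in the
spectrum, and draws attention to the lack of rigorous estimates.

For planar first-passage percolation, Pemantle and Peres \cite{PP} and Newman and
Piza \cite{NP} showed that the variance grows at least logarithmically. Newman
and Piza also proved $\chi\ge1/8$; see Piza \cite{P} for directed polymers. Lower
bounds on the typical fluctuations were obtained in \cite{PP,DHHX,BC}, and a
small ball estimate by Elboim \cite{El}. The value $1/5$ appears when the
inequality $2\chi\ge1-\xi$ of Wehr and Aizenman \cite{WA}, where $\xi$ is the
wandering exponent, is combined with the scaling relation $\chi=2\xi-1$. This
relation was proved by Chatterjee \cite{Ch} and Auffinger--Damron \cite{AD} under
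hypotheses on the existence of the exponents, and by Basu, Sidoravicius, and Sly
\cite{BSS} for rotationally invariant models.

All these lower bounds rely on the monotonicity of the passage time in the
weights, whereas $\rho$ is not monotone in $V$. The closest results without
monotonicity are quasi-one-dimensional: those of Schenker \cite{Sch} on band
matrices, and of Binder, Goldstein, and Voda \cite{BGV} on the Anderson model in
a strip. Their bounds deteriorate with the width. We know of no earlier proof
that the fluctuations of $\rho$ on $\Z^2$ are unbounded at any energy inside the
spectrum.

\begin{thm}\label{thm:log}
Assume (\ref{eq:dens}), and let $E\in(a-4,b+4)$ satisfy (\ref{eq:fm}). Then, for
every $x\in\Z^2$,
\[ \sup_{t\in\R}\PP\{|\rho(x)-t|\le1\}\le\frac{C}{\sqrt{\log(\|x\|+2)}}~. \]
In particular, $\Var\rho(x)\ge c\log\|x\|$ for all sufficiently large $\|x\|$.
\end{thm}

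We shall see that $\gamma(x)=\lim_{k\to\infty}\E\rho(kx)/k$ exists and extends to
a norm on $\R^2$. As in \cite{NP}, a point $u$ with $\gamma(u)=1$ is called a
\emph{direction of curvature} if the unit ball of $\gamma$ is contained in a
Euclidean disc whose boundary passes through $u$. There is always such a
direction: take a point of the ball farthest from the origin, that is, a
direction of slowest decay. Our main result is

\begin{thm}\label{thm:power}
Under the assumptions of Theorem~\ref{thm:log},
\[ \chi\ge\frac15~. \]
Further, let $u$ be a direction of curvature, and let $x_n$ be a lattice point
closest to $nu$. Then, for every $\epsilon>0$ and $n\ge1$,
\begin{equation}\label{eq:power}
\sup_{t\in\R}\PP\{|\rho(x_n)-t|\le1\}\le C_{u,\epsilon}\,n^{-1/8+\epsilon}~.
\end{equation}
\end{thm}

Thus $\Var\rho(x)\ge\|x\|^{2/5-\epsilon}$ for infinitely many $x$, and
$\Var\rho(x_n)\ge n^{1/4-\epsilon}$ for all large $n$; the predicted exponent is
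$2/3$. The small ball estimates also show that the tails of the eigenfunctions
deviate from any deterministic profile.

\begin{cor}\label{cor:ef}
Assume (\ref{eq:dens}), and let $I\subset(a-4,b+4)$ be a Borel set of energies at
each of which (\ref{eq:fm}) holds. Let $\psi_k$ be orthonormal eigenfunctions of
$H$, with eigenvalues $E_k$. For any Borel functions $m_n:I\to\R$,
\[ \E\sum_{E_k\in I}|\psi_k(0)|^2\,
\one\left\{\left|\log\left|\frac{\psi_k(x_n)}{\psi_k(0)}\right|-m_n(E_k)\right|
\le r_n\right\}\longrightarrow0 \]
in each of the following cases:
\begin{enumerate}
\item $x_n$ is any sequence with $\|x_n\|\to\infty$, and
$r_n=o(\sqrt{\log\|x_n\|})$;
\item $x_n=x_n(E_k)$, where $x_n(E)$ is as in Theorem~\ref{thm:power} and is
measurable in $E$, and $r_n=n^{1/8-\epsilon}$ for some $\epsilon>0$.
\end{enumerate}
\end{cor}

Our substitute for monotonicity comes from resonances. As a function of a single
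value $V(y)$, the Green function is a M\"obius transformation with a real pole
and a real zero. If $V(y)$ is uniformly distributed in an interval centred at the
pole, then shrinking the interval increases the mean of $\log|G(0,x)|$, wherever
the zero may be. The r\^ole of the geodesic is played by the Wronskian of
$G(0,\cdot)$ and $G(\cdot,x)$, which is a signed flow from $0$ to $x$.

For Theorem~\ref{thm:power} this flow has to be confined to a narrow strip. To
this end we show that the variance exponent $\chi$ also governs the deviations of
$\rho$ from $\gamma$ with overwhelming probability. A multiscale passage from
variance to concentration appears in \cite{BSS}. In the absence of rotational
symmetry, we base ours on the convex hull approximation of Alexander \cite{Al}.

\section{Proof of Theorem~\ref{thm:log}}

The constants $C,c>0$ may depend on $\nu$, on $E$, and on the constants in
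(\ref{eq:fm}). Let $\Lambda_r(z)=(z+[-r,r]^2)\cap\Z^2$. We write $\PP_B,\E_B$ for
averaging over the potential in $B$, the rest being fixed. The entries of
$G_\Lambda$ outside $\Lambda$ are set to zero.

We recall several standard facts (see \cite{AW}). By the resolvent identity and
(\ref{eq:fm}),
\begin{equation}\label{eq:loc}
\E\,|G_\Lambda(y,y')-G_{\Lambda\cap\Lambda_r(z)}(y,y')|^{s/2}\le Ce^{-cr}~,
\quad y,y'\in\Lambda_{r/2}(z)~.
\end{equation}
Thus $G_\Lambda$ is defined for infinite $\Lambda$ as an almost sure limit, and
(\ref{eq:fm}), (\ref{eq:loc}) remain valid. For finite $S$, the Schur complement
formula reads
\begin{equation}\label{eq:schur}
\begin{gathered}
\big(G(y,y')\big)_{y,y'\in S}=(V_S-\Gamma_S)^{-1}~,\\
\Gamma_S(y,y')=E\one_{y=y'}+\one_{y\sim y'}
+\sum_{w\sim y,\,w'\sim y'}G_{\Z^2\setminus S}(w,w')~,
\end{gathered}
\end{equation}
where $V_S$ is the diagonal matrix of the potential. Denote
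$\Sigma_y=\Gamma_{\{y\}}$ and $G_y=G_{\Z^2\setminus\{y\}}$. Then
$G(y,y)=(V(y)-\Sigma_y)^{-1}$, and
\begin{equation}\label{eq:rank1}
G(x,x')=G_y(x,x')+\frac{R_y(x,x')}{V(y)-\Sigma_y}~,\quad
R_y(x,x')=\frac{G(x,y)G(y,x')}{G(y,y)^2}~,
\end{equation}
where $\Sigma_y$, $G_y$, and $R_y$ are real and do not depend on $V(y)$. Finally,
the a priori bound of Aizenman and Molchanov \cite{AM}, \cite[Chapter~8]{AW}
states that, for any $\Lambda,y,y'$,
\begin{equation}\label{eq:apriori}
\E_{\{y,y'\}}|G_\Lambda(y,y')|^{1/2}\le C~.
\end{equation}

Fix $x\ne0$. For an oriented edge $e=(y,y')$, set
\[ F_e=\frac{G(0,y)G(y',x)-G(0,y')G(y,x)}{G(0,x)} \]
(the denominator is almost surely non-zero by Lemma~\ref{l:tri} below). Let
$\mathcal C_k$ be the set of the $8k+4$ edges from $\{\|y\|=k\}$ to
$\{\|y\|=k+1\}$. Green's identity in the ball $\{\|y\|\le k\}$ gives
\begin{equation}\label{eq:flow}
\sum_{e\in\mathcal C_k}F_e=1~,\quad 0\le k<\|x\|~.
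\end{equation}
Both theorems rest on

\begin{prop}\label{p:flow}
For any $x\neq0$, $t\in\R$, and any finitely supported deterministic weights
$\tau_e\ge0$,
\[ \E\Big[\one\{|\rho(x)-t|\le1\}\sum_e\tau_e\min(1,|F_e|)\Big]
\le C\Big(\sum_e\tau_e^2\Big)^{1/2}~. \]
\end{prop}

We begin with three lemmata on the dependence of $G$ on finitely many values of
the potential. A polynomial is called multi-affine if it is affine in each
variable. For a polynomial $P$ on $\R^B$, let $\nm{P}=\max_{[a,b]^B}|P|$.

\begin{lemma}\label{l:poly}
If $P\ne0$ is multi-affine on $\R^B$ and $0<\theta<1$, then
\[ \E_B|P(V)|^{-\theta}\le C_\theta^{\#B}\nm{P}^{-\theta}~. \]
\end{lemma}

\begin{proof}
In one variable this follows from the boundedness of $\nu$. In general, integrate
over the variables one at a time, replacing each of them by the corresponding
coordinate of a point at which $|P|$ is maximal.
\end{proof}

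\begin{lemma}\label{l:tri}
Let $B\supset\Lambda_2(y)$ and $y'\sim y$. For any $x,x'\in\Z^2$ and $t\ge0$,
\begin{align}
\PP_B\{|G(x,x')|<e^{-t}|G(x,y)G(y,x')|\}&\le Ce^{-ct}~,\label{eq:tri}\\
\PP_B\{|G(y,y')|<e^{-t}\}&\le Ce^{-ct}~.\label{eq:nbr}
\end{align}
In particular, almost surely no entry of $G$ vanishes.
\end{lemma}

\begin{proof}
By (\ref{eq:rank1}), $G(x,x')=G(y,y)P(V(y))$, where $P$ is affine and
$P(\Sigma_y)=R_y(x,x')$. If $P=0$, there is nothing to prove. Otherwise,
\[ \frac{|G(x,y)G(y,x')|}{|G(x,x')|}=\frac{|G(y,y)|\,|P(\Sigma_y)|}{|P(V(y))|}
\le C\,|G(y,y)|\,(1+|\Sigma_y|)\,\frac{\nm{P}}{|P(V(y))|}~. \]
Each of the last three factors has a bounded moment of order $1/2$, by
(\ref{eq:apriori}) and Lemma~\ref{l:poly}. This proves (\ref{eq:tri}).

Let $S$ consist of $y$ and its neighbours $y',w_1,w_2,w_3$. By Cramer's rule,
$G(y,y')$ is a cofactor of $V_S-\Gamma_S$ divided by the determinant. The
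coefficient of $V(w_1)V(w_2)V(w_3)$ in the cofactor is $\pm\Gamma_S(y,y')=\pm1$.
By Lemma~\ref{l:poly}, the absolute value of the cofactor is less than $e^{-t/2}$
with probability at most $Ce^{-ct}$. That of the determinant is at most
$C(1+\max|\Gamma_S|)^5$, which exceeds $e^{t/2}$ with probability at most
$Ce^{-ct}$, by (\ref{eq:apriori}). This proves (\ref{eq:nbr}). The last assertion
follows by induction along a path.
\end{proof}

The next lemma provides resonances. It is a local form of Wegner's argument
\cite{W} for the positivity of the density of states, and it is the only place
where we use that $E$ lies inside the spectrum.

\begin{lemma}\label{l:res}
There exist $\delta,c_0>0$ and an integer $r_0\ge1$ such that, for
$B_0=\Lambda_{r_0}(z)$,
\[ \PP_{B_0}\big\{\Sigma_y\in[a+2\delta,b-2\delta]
\text{ for some }y\in B_0\big\}\ge c_0~. \]
\end{lemma}

\begin{proof}
Choose $\delta$ so small that $J=(E-b+3\delta,E-a-3\delta)$ intersects $(-4,4)$.
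Let $A$ be the adjacency matrix of $B_0$. Its eigenvalues are sums of two
explicit cosines, and for large $r_0$ at least $cr_0^2$ eigenvalues of $-A$ lie
in $J$. The matrix $\Gamma_{B_0}-E-A$ is supported on the boundary of $B_0$, so
its rank is at most $8r_0$.

Let $N(v)$ be the number of negative eigenvalues of
$\operatorname{diag}(v)-\Gamma_{B_0}$. Take $v^-$ and $v^+$ independent and
uniform in $[a+2\delta,a+3\delta]^{B_0}$ and $[b-3\delta,b-2\delta]^{B_0}$,
respectively. If $r_0$ is large enough,
\[ N(v^-)-N(v^+)\ge cr_0^2-16r_0>0~. \]
Pass from $v^-$ to $v^+$ by changing one coordinate at a time. During one of
these changes, say at $y$, the determinant vanishes. Almost surely, this means
that $\Sigma_y\in[v^-(y),v^+(y)]$. Thus one of the $\#B_0+1$ vectors which we
encounter belongs to the event in question. Each of them has a bounded density
with respect to $\nu^{\otimes B_0}$, and the claim follows.
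\end{proof}

We keep $\delta,c_0,r_0$ fixed from now on. The following inequality replaces
monotonicity. Let
\[ f(w)=\Big(|w|^{-1/4}-\tfrac43\delta^{-1/4}\Big)\one_{[-\delta,\delta]}(w)~. \]

\begin{lemma}\label{l:pos}
We have $\int f=0$, and, for every real $p$,
\[ \int f(w)\log\Big|1+\frac pw\Big|\,dw\ge\frac89\min(|p|,\delta)^{3/4}~. \]
\end{lemma}

\begin{proof}
For $t\ge0$, set
\[ M(t)=\int_{-1}^1\log\Big|1+\frac tw\Big|\,dw
=(1+t)\log(1+t)+(1-t)\log|1-t|~. \]
The derivative $M'(t)=\log\frac{1+t}{|1-t|}$ is non-negative, and
$M'(t)\ge2/t$ for $t>1$. The identity
\[ f=\frac14\int_0^\delta r^{-1/4}
\Big(\frac1r\one_{[-r,r]}-\frac1\delta\one_{[-\delta,\delta]}\Big)\,dr \]
shows that $\int f=0$, and that the integral to be estimated equals
\[ \frac14\int_0^\delta r^{-1/4}\big[M(|p|/r)-M(|p|/\delta)\big]\,dr~. \]
Let $q=\min(|p|,\delta)$. The bracket is non-negative, and for $r\le q$ it is at
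least $M(|p|/r)-M(|p|/q)\ge2\log(q/r)$. Finally,
$\frac12\int_0^qr^{-1/4}\log(q/r)\,dr=\frac89q^{3/4}$.
\end{proof}

Choose a Lipschitz function $\eta$ with
$\one_{[a+2\delta,b-2\delta]}\le\eta\le\one_{[a+\delta,b-\delta]}$, and define
the test functions
\[ \zeta_y=\eta(\Sigma_y)\,\frac{f(V(y)-\Sigma_y)}{\nu(V(y))}~. \]
They satisfy $\E_{\{y\}}\zeta_y=0$ and $\E\zeta_y^2\le C$, and they are almost
orthogonal:

\begin{lemma}\label{l:orth}
For any finitely supported real coefficients $\tau_y$,
\[ \E\Big(\sum_y\tau_y\zeta_y\Big)^2\le C\sum_y\tau_y^2~. \]
\end{lemma}

\begin{proof}
Let $r=\|y-y'\|$ be large. Define $\widetilde\Sigma_y$ and $\widetilde\zeta_y$ as
before, using the restriction of $H$ to $\Lambda_{r/3}(y)$. Since
$\widetilde\zeta_y$ does not depend on $V(y')$, we have
$\E\widetilde\zeta_y\zeta_{y'}=0$. The bound
$\int|f(w+h)-f(w)|^2dw\le C|h|^{1/2}$ and (\ref{eq:loc}) yield
\[ \E(\zeta_y-\widetilde\zeta_y)^2
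\le C\,\E\min\big(1,|\Sigma_y-\widetilde\Sigma_y|^{1/2}\big)\le Ce^{-cr}~. \]
Hence $|\E\zeta_y\zeta_{y'}|\le Ce^{-c\|y-y'\|}$, which is summable in $y'$.
\end{proof}

Fix $x\neq0$ and $t$. For a small constant $0<\lambda\le1/10$, set
\[ X=t-\rho(x)~,\quad\phi(X)=e^{-\lambda|X|}~,\quad
\Phi(X)=\int_{-\infty}^X\phi~. \]
Let $p_y=R_y(0,x)/G_y(0,x)\in\R\cup\{\infty\}$. By (\ref{eq:rank1}), $|p_y|$ is
the distance between the zero and the pole of $G(0,x)$ as a function of $V(y)$.
Denote
\[ I_y=\phi(X)\,\eta(\Sigma_y)\,\min(1,|p_y|)^{3/4}~. \]

\begin{lemma}\label{l:site}
If $\lambda$ is small enough, then $\E[\zeta_y\Phi(X)]\ge c\,\E I_y$ for every
$y$.
\end{lemma}

\begin{proof}
Fix the potential outside $y$; we may assume that $\eta(\Sigma_y)>0$. Write
$p=p_y$, $q=\min(|p|,\delta)$, and $w=V(y)-\Sigma_y$. By (\ref{eq:rank1}),
$X=X_0+h(w)$, where $X_0$ does not depend on $w$, and
\[ h(w)=\begin{cases}\log|1+p/w|~,&|p|\le\delta~,\\
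\log|\delta/p+\delta/w|~,&\delta<|p|\le\infty~.\end{cases} \]
Lemma~\ref{l:pos} gives $\int fh\ge\frac89q^{3/4}$ (for $p=\infty$, pass to the
limit). Also,
\begin{equation}\label{eq:h}
\int|f|\,h^2e^{|h|/4}\le Cq^{3/4}~,\qquad\int_{|w|\le b-a}e^{|h|/4}\le C~.
\end{equation}
For $|p|\le\delta$, the first bound follows from $|f(w)|\le C|w|^{-1/4}$ by the
substitution $w=pw'$, since the resulting integral over $w'\in\R$ converges. The
second one follows from $e^{|h|}\le C|w|^{-1}+C|w+p|^{-1}$. For $|p|>\delta$,
both follow from $e^{|h|}\le C|w|^{-1}+C|1+w/p|^{-1}$.

Since $\log\phi$ is $\lambda$-Lipschitz,
\[ |\Phi(X_0+h)-\Phi(X_0)-\phi(X_0)h|\le\lambda h^2e^{\lambda|h|}\phi(X_0)~. \]
Therefore, for small $\lambda$,
\[ \E_{\{y\}}[\zeta_y\Phi(X)]=\eta(\Sigma_y)\int f(w)\,\Phi(X_0+h(w))\,dw
\ge\tfrac12\,\eta(\Sigma_y)\,\phi(X_0)\,q^{3/4}~. \]
It remains to note that $\E_{\{y\}}\phi(X)\le C\phi(X_0)$ by (\ref{eq:h}).
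\end{proof}

The last ingredient bounds the flow through an edge in terms of the nearby
resonances.

\begin{lemma}\label{l:edge}
For every edge $e=(z,z')$,
\[ \E\big[\phi(X)\min(1,|F_e|)\big]\le C\sum_{y\in\Lambda_{r_0}(z)}\E I_y~. \]
\end{lemma}

\begin{proof}
Let $B_0=\Lambda_{r_0}(z)$ and $B=\Lambda_{r_0+2}(z)$, and fix the potential
outside $B$. Apply (\ref{eq:schur}) with $S=B\cup\{0,x\}$, and set
$D=\det(V_S-\Gamma_S)$. By Cramer's rule, and by Jacobi's formula for the
$2\times2$ minors of the inverse matrix,
\[ G(0,x)=\frac PD~,\quad G(0,y)=\frac{Q_y}D~,\quad G(y,x)=\frac{Q'_y}D~,\quad
F_e=\frac WP \qquad (y\in B_0)~, \]
where $D,P,Q_y,Q_y',W$ are, up to sign, minors of $V_S-\Gamma_S$. Thus they are
multi-affine on $\R^B$. They satisfy
\begin{equation}\label{eq:minors}
WD=Q_zQ'_{z'}-Q_{z'}Q'_z~,\qquad
p_y=\frac{Q_yQ'_y}{\partial_yD\;\partial_yP}~,
\end{equation}
where $\partial_y=\partial/\partial V(y)$. The second identity follows from
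$G(y,y)=\partial_yD/D$ and $G_y(0,x)=\partial_yP/\partial_yD$. Set
\[ \kappa=\nm{W}/\nm{P}~,\qquad X_B=t+\log(\nm{P}/\nm{D})~. \]
We compare both sides of the desired inequality with
$\phi(X_B)\min(1,\kappa)^{3/4}$.

Let $U=\max(\nm{P}/|P|,\nm{D}/|D|)\ge1$. Then $\phi(X)\le\phi(X_B)U^\lambda$ and
$|F_e|\le\kappa U$. Since $3/4+\lambda<1$, Lemma~\ref{l:poly} gives
\begin{equation}\label{eq:edge.up}
\E_B\big[\phi(X)\min(1,|F_e|)\big]\le C\,\phi(X_B)\min(1,\kappa)^{3/4}~.
\end{equation}

If $y\sim y'$ are in $B_0$, Lemmata~\ref{l:poly} and~\ref{l:tri} show that
$\nm{Q_{y'}}\le C|Q_{y'}|\le C'|Q_y|$ with positive $\PP_B$-probability. Hence
the norms $\nm{Q_y}$, $y\in B_0$, are comparable to one another, and so are the
norms $\nm{Q'_y}$. Lemma~\ref{l:poly} also implies $\nm{W}\nm{D}\le C\nm{WD}$.
By (\ref{eq:minors}),
\[ \kappa\le C\,\frac{\nm{Q_y}\nm{Q'_y}}{\nm{D}\nm{P}}~,\quad y\in B_0~. \]
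With $\PP_B$-probability at least $1-c_0/2$, each of $|D|,|P|,|Q_y|,|Q'_y|$
($y\in B_0$) exceeds a small constant times its maximum. On this event
$\phi(X)\ge c\phi(X_B)$. Also $|p_y|\ge c\kappa$ for all $y\in B_0$, because
$|\partial_yD|\le C\nm{D}$ and $|\partial_yP|\le C\nm{P}$. Intersecting with the
event of Lemma~\ref{l:res}, we get
\[ \E_B\sum_{y\in B_0}I_y\ge c\,\phi(X_B)\min(1,\kappa)^{3/4}~. \]
Combine this with (\ref{eq:edge.up}) and take the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:flow}]
Let $\tau_y$ be the sum of $\tau_e$ over the edges starting in
$\Lambda_{r_0}(y)$; then $\sum_y\tau_y^2\le C\sum_e\tau_e^2$. By
Lemmata~\ref{l:edge}, \ref{l:site}, and~\ref{l:orth},
\[ \sum_e\tau_e\,\E\big[\phi(X)\min(1,|F_e|)\big]
\le C\,\E\Big[\Phi(X)\sum_y\tau_y\zeta_y\Big]
\le C'\Big(\sum_e\tau_e^2\Big)^{1/2}~, \]
since $0\le\Phi\le2/\lambda$. Finally, $\phi(X)\ge e^{-\lambda}\one\{|X|\le1\}$.
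\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We may assume that $x\neq0$. By (\ref{eq:flow}),
$\sum_{e\in\mathcal C_k}\min(1,|F_e|)\ge1$ for $0\le k<\|x\|$. Apply
Proposition~\ref{p:flow} with $\tau_e=1/(k+1)$ on $\mathcal C_k$ for these $k$.
The sum on the left is at least $c\log(\|x\|+2)$, whereas
$\sum_e\tau_e^2\le C\log(\|x\|+2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}

Set $\mu(x)=\E\rho(x)$. Lemma~\ref{l:tri} and (\ref{eq:fm}) imply that
$\E\rho(x)^4\le C(1+\|x\|)^4$, that $\mu(x)\ge c\|x\|-C$, and that
$\bar\mu=\mu+C_0$ is subadditive for a suitable constant $C_0$. By Fekete's
lemma, $\gamma(x)=\lim\mu(kx)/k$ exists and extends to a norm, and
$\gamma\le\bar\mu$. The moment bound and Theorem~\ref{thm:log} give
$0\le\chi\le1$.

Let $n$ be a large parameter. An event holds \emph{with overwhelming probability}
if the probability of its complement decays faster than any power of $n$,
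uniformly in the lattice points involved. We freely intersect polynomially many
such events, and in particular apply them at random points of a box of polynomial
size. We write $Y\prec Z$ if, for every $\epsilon>0$, the inequality
$Y\le n^\epsilon Z$ holds with overwhelming probability. We need two
propositions.

\begin{prop}\label{p:conc}
For $\|x\|\le n$, we have $|\rho(x)-\gamma(x)|\prec n^\chi$.
\end{prop}

\begin{prop}\label{p:half}
$\chi\le1/2$.
\end{prop}

We postpone their proofs. The theorem follows from them by the curvature argument
of Newman and Piza \cite{NP}.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\ell$ be the linear functional for which $\{\ell=1\}$ is the tangent to the
disc at $u$. Then $1-\ell(w)\ge c\|w-u\|^2$ on the unit ball of $\gamma$. By
homogeneity,
\[ \gamma(y)-\ell(y)\ge c\,\dist(y,\R u)^2/\|y\|~,\quad y\ne0~. \]
Let $x=x_n$ and $w_n=n^{(1+\chi)/2+\epsilon}$. Since $\ell\le\gamma$ and
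$\gamma(x)\le\ell(x)+C$, for large $n$ every $y$ with $\|y\|\le\|x\|$ and
$\dist(y,\R u)\ge w_n$ satisfies
\[ \gamma(y)+\gamma(x-y)-\gamma(x)\ge cn^{\chi+2\epsilon}~. \]
By Proposition~\ref{p:conc}, with overwhelming probability
$|F_e|\le\exp(-n^\epsilon)$ for all the edges starting at such points.

Let $\mathcal T$ be the set of the remaining edges of
$\bigcup_{k<\|x\|}\mathcal C_k$; then $\#\mathcal T\le Cnw_n$. By
(\ref{eq:flow}), $\sum_{e\in\mathcal T}\min(1,|F_e|)\ge cn$ with overwhelming
probability. Proposition~\ref{p:flow} with $\tau=\one_{\mathcal T}$ yields
\begin{equation}\label{eq:ball}
\sup_t\PP\{|\rho(x_n)-t|\le1\}\le C_{u,\epsilon}\sqrt{w_n/n}
=C_{u,\epsilon}\,n^{-(1-\chi)/4+\epsilon/2}~.
\end{equation}
Consequently, $\Var\rho(x_n)\ge c_{u,\epsilon}\,n^{(1-\chi)/2-\epsilon}$ for
large $n$. Thus $2\chi\ge(1-\chi)/2$, that is, $\chi\ge1/5$. The bound
(\ref{eq:power}) follows from (\ref{eq:ball}) and Proposition~\ref{p:half}.
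\end{proof}

Both propositions use that $\rho$ is a length metric up to logarithmic errors.
Set $\omega=\log^2n$. By Lemma~\ref{l:tri} and (\ref{eq:fm}), with overwhelming
probability
\begin{gather}
\rho(y,y'')\le\rho(y,y')+\rho(y',y'')+\omega~,\label{eq:tri2}\\
c\|y-y'\|-\omega\le\rho(y,y')\le C\omega(\|y-y'\|+1)~.\label{eq:lin}
\end{gather}
In what follows, $L$ is an integer such that $n^{1/4}\le L\le n$. An
\emph{$L$-chain} is a sequence $y_0,\dots,y_k$ of lattice points, $k\ge1$, with
$\|y_{j+1}-y_j\|\le L$.

\begin{lemma}\label{l:chain}
Let $\|x\|\le n^2$. With overwhelming probability, there is an $L$-chain
$0=y_0,\dots,y_k=x$ such that
\begin{gather}
\sum_{j<k}\rho(y_j,y_{j+1})\le\rho(x)+Ck\omega~,\label{eq:chain1}\\
|j-i|\le C\omega\,(\|y_j-y_i\|/L+1)~,\quad0\le i,j\le k~.\label{eq:chain2}
\end{gather}
\end{lemma}

\begin{proof}
If $\|x-y_j\|\le L$, set $y_{j+1}=x$ and stop. Otherwise, apply (\ref{eq:flow})
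to the flow from $y_j$ to $x$ and to the sphere of radius $L$ about $y_j$. Some
edge carries a flow of at least $1/(8L+4)$. Let $y_{j+1}$ be its inner endpoint.
By (\ref{eq:tri2}) and (\ref{eq:lin}),
\[ \rho(y_j,y_{j+1})+\rho(y_{j+1},x)\le\rho(y_j,x)+C\omega~. \]
Each such step decreases $\rho(\cdot,x)$ by at least $cL$, so the procedure
terminates after at most $C\omega(\|x\|/L+1)$ steps. Summation gives
(\ref{eq:chain1}). For $i<j<k$,
\[ cL(j-i)\le\rho(y_i,x)-\rho(y_j,x)\le\rho(y_i,y_j)+\omega~, \]
which implies (\ref{eq:chain2}). The case $j=k$ follows from the case $j=k-1$.
\end{proof}

For $\|y-y'\|\le L$, let
$\widetilde\rho(y,y')=-\log|G_{\Lambda_{L\omega^2}(y)}(y,y')|$. By
(\ref{eq:loc}) and (\ref{eq:lin}), with overwhelming probability
\begin{equation}\label{eq:tilde}
|\widetilde\rho(y,y')-\rho(y,y')|\le1~.
\end{equation}

\begin{lemma}\label{l:sparse}
Fix $\beta>\chi$ and $\epsilon>0$. Let $2\le\Delta\le n$, and let $\mathcal P$ be
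a deterministic set of pairs $(p,q)$ of lattice points with $\|p-q\|\le L$, such
that $\#\mathcal P\cdot L^{2\beta}\Delta^{-2}\le n^{-\epsilon}$. Call a pair bad
if $|\rho(p,q)-\mu(q-p)|>\Delta$. With overwhelming probability, the bad pairs in
$\mathcal P$ can be covered by at most $\omega$ balls of radius $CL\omega^2$.
\end{lemma}

\begin{proof}
On the event (\ref{eq:tilde}), a bad pair satisfies
$|\widetilde\rho(p,q)-\mu(q-p)|>\Delta-1$. By Chebyshev's inequality and
(\ref{eq:tilde}), the probabilities of these events add up to at most
$Cn^{-\epsilon}$. The events corresponding to pairs at mutual distance more than
$5L\omega^2$ are independent. Hence the probability that $\lfloor\omega\rfloor$
such separated events occur is at most
$(Cn^{-\epsilon})^{\lfloor\omega\rfloor}$. Centre the balls at a maximal
separated family of bad pairs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:conc}]
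Let $\alpha\ge\chi$ be the least exponent for which
\begin{equation}\label{eq:hyp}
|\rho(x)-\gamma(x)|\prec n^\alpha~,\quad\|x\|\le n~.
\end{equation}
The minimum is attained by the definition of $\prec$, and $\alpha\le1$ by
(\ref{eq:lin}). Suppose that $\alpha>\chi$. Choose $\beta\in(\chi,\alpha)$, and
then $\sigma>0$ such that
\begin{equation}\label{eq:sigma}
\sigma(6+4/\alpha)<2(\alpha-\beta)~;
\end{equation}
in particular, $\sigma<\alpha^2/2$. For a large integer $L$, set
\[ n=\lfloor L^{1+\sigma}\rfloor~,\quad m=n/L~,\quad\Delta=L^\alpha/m~. \]

Following Alexander \cite{Al}, let $\gamma_L$ be the norm whose unit ball is the
convex hull of the points $v/\bar\mu(v)$, $v\in\Z^2$, $0<\|v\|\le L$. By
subadditivity, the points with $\|v\|\ge L/2$ suffice. We have
$\gamma\le\gamma_L\le C\|\cdot\|$ and $\gamma_L\downarrow\gamma$ as
$L\to\infty$; also, $\gamma_L(v)\le\bar\mu(v)$ for $\|v\|\le L$. Taking
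expectations in (\ref{eq:hyp}) at scale $L$ and using homogeneity, we get
\begin{equation}\label{eq:gammaL}
0\le\gamma_L(y)-\gamma(y)\prec L^{\alpha-1}\|y\|~,\quad y\in\R^2~.
\end{equation}
We shall prove that
\begin{equation}\label{eq:claim}
|\rho(x)-\gamma_L(x)|\prec L^\alpha~,\quad\|x\|\le n~,
\end{equation}
and deduce that $\alpha$ is not minimal.

\medskip\noindent
\emph{The upper bound in (\ref{eq:claim}).} Write $x=t_1v_1+t_2v_2$, where
\[ t_i\ge0~,\quad L/2\le\|v_i\|\le L~,\quad
t_1\bar\mu(v_1)+t_2\bar\mu(v_2)=\gamma_L(x)~. \]
Then $t_1+t_2\le Cm$. Go from $0$ to $x$ by $\lfloor t_1\rfloor$ steps $v_1$,
followed by $\lfloor t_2\rfloor$ steps $v_2$ and a remainder $v$. Apply
Lemma~\ref{l:sparse} to the steps $v_1,v_2$, as we may by (\ref{eq:sigma}). They
lie on two straight lines, so the number of bad ones is $\prec1$.

On a good step $v_i$, the value of $\rho$ exceeds $\mu(v_i)$ by at most $\Delta$.
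On a bad step the excess is $\prec L^\alpha$, by (\ref{eq:hyp}). On the
remainder, $\rho$ exceeds $\gamma(v)$ by $\prec L^\alpha$, and
$\gamma(v)\le\sum_i(t_i-\lfloor t_i\rfloor)\bar\mu(v_i)$. By (\ref{eq:tri2}),
\[ \rho(x)-\gamma_L(x)\prec m\Delta+L^\alpha+m\prec L^\alpha~. \]

\medskip\noindent
\emph{The lower bound in (\ref{eq:claim}).} Choose a linear functional
$\ell\le\gamma_L$ with $\ell(x)=\gamma_L(x)$, and set
$\rho_\ell(y,y')=\rho(y,y')-\ell(y'-y)$. This function also satisfies
(\ref{eq:tri2}). Take the $\lfloor L/2\rfloor$-chain $(y_j)$ from
Lemma~\ref{l:chain}. It has $k\prec m$ steps, so $\|y_j\|\prec n$.

We first locate the chain. By (\ref{eq:chain1}), (\ref{eq:tri2}), and
(\ref{eq:hyp}),
\[ \gamma(y_j)+\gamma(x-y_j)-\gamma(x)\prec n^\alpha+m\prec mL^\alpha~. \]
Further, $\gamma(x)\le\ell(x)$, and
$\ell(x-y_j)-\gamma(x-y_j)\prec mL^\alpha$ by (\ref{eq:gammaL}). Adding up, we
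obtain $\gamma(y_j)-\ell(y_j)\prec mL^\alpha$. Thus, for any fixed $\epsilon>0$,
the chain lies with overwhelming probability in $n^\epsilon T$, where $T$ is the
convex body
\[ T=\{y\in\R^2\,\mid\,\|y\|\le n~,\ \gamma(y)-\ell(y)\le mL^\alpha\}~. \]

Next we replace the points of the chain by points of a small deterministic net.
Let $K=m^{-1-1/\alpha}T$. Every $v\in K$ satisfies
\[ \|v\|\le Lm^{-1/\alpha}=\Delta^{1/\alpha}~,\qquad
\gamma(v)-\ell(v)\le\Delta~. \]
By (\ref{eq:hyp}) at scale $\Delta^{1/\alpha}\ge L^{1/2}$,
\begin{equation}\label{eq:cheap}
\rho_\ell(y,y+v)\prec\Delta\quad\text{for }v\in\Z^2~,\ \dist(v,K)\le1~.
\end{equation}
By John's theorem, $T$ contains an ellipse and is contained in the concentric
ellipse twice as large. Hence $n^\epsilon T$ can be covered by
$Cn^{2\epsilon}m^{2+2/\alpha}$ translates of $K$, and by as many translates of
$-K$. Round all the translation vectors to lattice points, and let $\mathcal P$
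be the set of pairs of these points at distance at most $L$. Then
\[ \#\mathcal P\cdot L^{2\beta}\Delta^{-2}
\le Cn^{4\epsilon}m^{6+4/\alpha}L^{2\beta-2\alpha}~. \]
By (\ref{eq:sigma}), Lemma~\ref{l:sparse} applies if $\epsilon$ is small.

For each $j<k$, there is a pair $(p_j,q_j)\in\mathcal P$ such that $y_j-p_j$ and
$q_j-y_{j+1}$ are within distance $1$ of $K$. If this pair is good, then
$\rho_\ell(p_j,q_j)\ge-C_0-\Delta$, because $\ell(v)\le\bar\mu(v)$ for
$\|v\|\le L$. In this case, by (\ref{eq:tri2}) and (\ref{eq:cheap}),
\[ -\rho_\ell(y_j,y_{j+1})\le-\rho_\ell(p_j,q_j)+\rho_\ell(p_j,y_j)
+\rho_\ell(y_{j+1},q_j)+2\omega\prec\Delta~. \]
By Lemma~\ref{l:sparse} and (\ref{eq:chain2}), the number of $j$ for which the
pair is bad is $\prec1$. For these $j$ we still have
$-\rho_\ell(y_j,y_{j+1})\prec L^\alpha$, by (\ref{eq:hyp}) and
(\ref{eq:gammaL}). Summing over $j$ and using (\ref{eq:chain1}), we get
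\[ \gamma_L(x)-\rho(x)\prec m\Delta+L^\alpha+m\prec L^\alpha~. \]

\medskip\noindent
\emph{Conclusion.} Take expectations in (\ref{eq:claim}). For small $\epsilon>0$
and large $L$,
\[ \bar\mu(x)\ge(1-L^{\alpha+\epsilon}/n)\,\gamma_L(x)~,\quad
n/2\le\|x\|\le n~, \]
and therefore $\gamma_n\ge(1-L^{\alpha+\epsilon}/n)\gamma_L$. Iterate this
inequality along the scales $L_0=L$, $L_{i+1}=\lfloor L_i^{1+\sigma}\rfloor$.
Since $\alpha+\epsilon<1+\sigma$, the sum of the errors is at most a constant
times the first one. Thus $\gamma\ge(1-CL^{\alpha+\epsilon}/n)\gamma_L$, and
$\gamma_L(x)-\gamma(x)\prec L^\alpha$ for $\|x\|\le n$. Together with
(\ref{eq:claim}), this gives (\ref{eq:hyp}) with $\alpha/(1+\sigma)$ in place of
$\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:half}]
We apply Kesten's argument \cite{K} to a coarse-grained model. Assume that
$\chi>0$, let $\|x\|\le n$, and set $L=\lfloor n^{1/(2\chi+1)}\rfloor$, $m=n/L$.
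Give a step $(y,y')$ of length at most $L$ the weight
$\max(\widetilde\rho(y,y')+2\omega,0)$. Let $Z(y,y')$ be the least total weight
of an $L$-chain from $y$ to $y'$ inside $\Lambda_{n^3}(0)$. By (\ref{eq:tri2}),
(\ref{eq:tilde}), and Lemma~\ref{l:chain}, with overwhelming probability
\begin{equation}\label{eq:Z}
0\le Z(y,y')-\rho(y,y')\le C\omega^2(\|y-y'\|/L+1)~,\quad
\|y\|,\|y'\|\le n^{3/2}~.
\end{equation}
By (\ref{eq:lin}), the weight of a step is at least $c$ times its length. Hence
an optimal chain for $Z=Z(0,x)$ has length $\prec n$.

Partition $\Z^2$ into squares of side $L$, and let $Z^{(i)}$ be the value of $Z$
after resampling the potential in the $i$-th square. The weights on the optimal
chain depend on $\prec m$ squares, and $Z^{(i)}\le Z$ for all the others. For one
of the former squares, consider the part of the chain from the first affected
step to the last one. Its endpoints $y,y'$ are at distance $\prec L$. Replace it
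with a chain which is optimal for the new potential. By (\ref{eq:Z}) and
Proposition~\ref{p:conc}, both the old and the new weight of this part differ
from $\gamma(y'-y)$ by $\prec L^\chi$. Therefore
\[ \sum_i(Z^{(i)}-Z)_+^2\prec mL^{2\chi}\prec m^2~. \]
The Efron--Stein inequality gives $\Var\min(Z,n^2)\prec m^2$. By (\ref{eq:Z}) and
the moment bound on $\rho$, also $\Var\rho(x)\prec m^2$. Thus
$\chi\le2\chi/(2\chi+1)$, whence $\chi\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ef}]
Fix the potential outside the origin. By (\ref{eq:fm}) and Fubini's theorem, for
almost every $E\in I$ the function $\varphi_E=G(0,\cdot)/G(0,0)$, which does not
depend on $V(0)$, lies in $\ell^2$ and solves $H\varphi=E\varphi$ away from the
origin. Unless $E$ is one of the countably many eigenvalues of
$H_{\Z^2\setminus\{0\}}$, it is the only such solution with $\varphi(0)=1$.

According to the spectral averaging formula \cite{SW}, the integral over
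$V(0)\in\R$ of the spectral measure of $H$ at the origin is the Lebesgue measure.
Hence the exceptional energies do not contribute, and the expectation in the
corollary is at most
\[ \nm{\nu}\int_I\PP\big\{|\rho(0)-\rho(x_n)-m_n(E)|\le r_n\big\}\,dE~, \]
where $\rho$ is taken at energy $E$. For any $M>0$, the integrand is at most
\[ \PP\{|\rho(0)|>M\}+(r_n+M+1)\sup_t\PP\{|\rho(x_n)-t|\le1\}~. \]
By Theorems~\ref{thm:log} and~\ref{thm:power}, the integrand tends to zero for
every $E\in I$, and we conclude by dominated convergence.
\end{proof}

\section{A remark on other energies}

Under (\ref{eq:dens}), both theorems also hold for $E<a-4$. In particular,
$\chi\ge1/5$ for the planar metric of \cite{S} when the potential is bounded away
from zero and has a density as in (\ref{eq:dens}). Indeed, (\ref{eq:fm}) then
follows from the Neumann series, and only Proposition~\ref{p:flow} requires a
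different proof. By \cite[Section~2]{S},
\[ -\frac{\partial X}{\partial V(y)}=\pi_y~,\qquad
0\le\pi_y=\frac{G(0,y)G(y,x)}{G(0,x)}\le C~. \]
The same bound, applied to other pairs of points, shows that a change of $V(y)$
multiplies every entry of $G$ by a factor between $C^{-1}$ and $C$. The equation
$(H-E)G=1$ and positivity give $|F_{(y,y')}|\le C\pi_y$. Therefore the orthogonal
test functions $\zeta_y=\E V(y)-V(y)$ satisfy
\[ \E[\zeta_y\Phi(X)]\ge c\,\E[\phi(X)\pi_y]
\ge c'\,\E\big[\phi(X)|F_{(y,y')}|\big]~, \]
and the proposition follows as before.

Our lower bounds do not cover non-real energies, which are also part of the
question raised in \cite{S}. There the pole $\Sigma_y$ stays away from the real
axis, and $p_y$ is complex. For small $p$, the integral of
$\log|1+p/(V(y)-\Sigma_y)|$ against a test function is harmonic in $p$ and
vanishes at $p=0$. It is therefore either identically zero or of both signs, so
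Lemma~\ref{l:pos} has no single-site counterpart. We do not know whether
$\chi>0$ at every non-real energy.

\end{document}
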